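\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\td}{\overset{d}\to}
\newcommand{\tp}{\overset{p}\to}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Universality of Spectral Radii for Products of\\ Arbitrarily Many Ratios of Random Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
We study the spectral radius of a product of $m$ independent copies of $A^{-1}B$, where $A$ and $B$ are independent $n\times n$ matrices with i.i.d.\ entries, both real or both complex. The entries share their first two moments with a standard normal variable, and their characteristic functions belong to $L^p$ for some finite $p$. We prove that the logarithm of the spectral radius, centered at $m$ times the top Lyapunov exponent, is asymptotically normal with a universal variance whenever $m=m_n\to\infty$, at any rate. In the complex case, its distribution approaches that for the spherical ensemble uniformly over all $m\ge1$. If all moments of the entries are finite, the Lyapunov exponent equals its Gaussian value plus $\kappa/(2n)+o(1/n)$, where $\kappa$ is the fourth cumulant of an entry of $A$. For such entries with $\kappa\ne0$, the Gaussian centering gives the standard normal limit if and only if the divergent sequence $m_n$ is $o(n^2)$.

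\vspace{15pt}

\noindent{\bf Keywords:} spectral radius, universality, spherical ensemble, product ensemble, Lyapunov exponent, fourth cumulant
}

\section{Introduction}\label{intro}

Most limit laws for extreme eigenvalues were first found for Gaussian matrices, whose eigenvalues have explicit joint densities. This is the case for the laws of Tracy and Widom (1994) in the Hermitian setting. It is also the case for the spectral radius, the largest modulus of the eigenvalues, of a non-Hermitian matrix; see Rider (2003) for the complex Ginibre ensemble. Once such a law is known, one asks whether it is universal, that is, whether it persists for other distributions of the entries.

We address this question for products of ratios. Let $A_1,B_1,A_2,B_2,\dots$ be independent $n\times n$ matrices with independent and identically distributed (i.i.d.) entries, and put
\begin{equation}\label{Xm}
X^{(m)}=X_1X_2\cdots X_m,\qquad X_j=A_j^{-1}B_j.
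\end{equation}
We write $M_{n,m}$ for the spectral radius of $X^{(m)}$.

For standard complex normal entries, $X_1$ is the spherical ensemble of Krishnapur (2009). Jiang and Qi (2017) found the limit law of $M_{n,1}$, and Chang, Li and Qi (2018) treated general $m$. They proved that, for fixed $m$,
\begin{equation}\label{fixedm}
\frac{M_{n,m}}{n^{m/2}}\td Z_m:=\max_{i\ge1}\prod_{j=1}^m\Gamma_{ij}^{-1/2},
\end{equation}
where the $\Gamma_{ij}$ are independent and $\Gamma_{ij}$ is Gamma$(i)$. For $m=m_n\to\infty$ they obtained
\begin{equation}\label{CLQ}
\frac{\log M_{n,m_n}-\frac{m_n}2\sum_{k=1}^{n-1}\frac1k}{\sqrt{m_n\pi^2/24}}\td N(0,1).
\end{equation}
Later, Ma and Qi (2024) considered general products of Ginibre matrices and their inverses, and Ma and Meng (2026) found exact rates of convergence for products of Ginibre matrices. All these results rest on the determinantal structure of complex Gaussian models.

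For non-Gaussian entries, the closest results concern a single ratio. Chafa\"{\i}, Garc\'{\i}a-Zelada and Xu (2025) proved \eqref{fixedm} with $m=1$ for complex entries that have a bounded density and finite moments of all orders, and that match the normal law to fourth order. Vianna (2026) reduced the matching to second order, under the same density and moment assumptions.

Long products of non-Gaussian matrices are well understood when the dimension is fixed. Central limit theorems then hold for the norm (Le Page, 1982) and for the spectral radius (see Aoun, 2019), but their constants are in general not explicit and they give no control as $n$ grows. In large dimension, Nguyen (2017) estimated Lyapunov exponents for products of matrices with i.i.d.\ sub-Gaussian entries. We know of no earlier version of \eqref{CLQ} for non-Gaussian entries.

Our first aim is to prove such a version for every divergent sequence $m_n$. The entries may be real or complex, and we assume only two moments and a mild smoothness condition. Since an error in the mean growth per factor is multiplied by $m_n$, the centering must be expressed through the Lyapunov exponent of the model itself. Our second aim is to decide when the centering in \eqref{CLQ} can be kept. For entries with all moments finite and a nonzero fourth cumulant in $A_j$, this is possible exactly when $m_n=o(n^2)$.

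Section~\ref{main} states the results, and Section~\ref{proof} contains the lemmas and the proofs.

\section{Main Results}\label{main}

Let $\F=\mathbb{R}$ and $\beta=1$, or $\F=\mathbb{C}$ and $\beta=2$. The entries of the $A_j$ are copies of an $\F$-valued random variable $\xi$, and those of the $B_j$ are copies of an $\F$-valued random variable $\zeta$. The two laws may differ, but they do not depend on $n$. We impose the following condition on $\xi$, and the same condition on $\zeta$.

\medskip
\noindent{\bf Condition (A).} $\E\xi=0$, $\E|\xi|^2=1$, and $\E\xi^2=0$ if $\beta=2$. The characteristic function $\varphi(\theta)=\E e^{\mathrm{i}\re(\bar\theta\xi)}$ belongs to $L^p(\F)$ for some $p<\infty$.
\medskip

Under (A), all the matrices are invertible with probability one; see Lemma~\ref{small}. The top Lyapunov exponent
\[
\lambda_n=\lim_{m\to\infty}\frac1m\E\log\|X^{(m)}\|
\]
exists by subadditivity. For standard normal entries it equals
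\[
\lambda_n^G=\frac12\Big(\psi\Big(\frac{\beta n}2\Big)-\psi\Big(\frac\beta2\Big)\Big),
\]
where $\psi=\Gamma'/\Gamma$. Given a sequence $m_n$, set
\[
\mu_n=m_n\lambda_n^G,\qquad \sigma_n^2=\frac{m_n}{4}\,\psi'\Big(\frac\beta2\Big).
\]
For $\beta=2$ these are the constants in \eqref{CLQ}. For $\beta=1$ we have $\sigma_n^2=m_n\pi^2/8$.

\begin{theorem}\label{thm1}
Assume (A). Then $\lambda_n-\lambda_n^G\to0$, and for every sequence $m_n\to\infty$,
\begin{equation}\label{clt}
\frac{\log M_{n,m_n}-m_n\lambda_n}{\sigma_n}\td N(0,1)\quad\mbox{as }n\to\infty.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Assume (A), and assume that $\xi$ and $\zeta$ have finite moments of all orders. Put $\kappa=\E|\xi|^4-1-2/\beta$. Then
\begin{equation}\label{lyap}
\lambda_n=\lambda_n^G+\frac{\kappa}{2n}+o\Big(\frac1n\Big).
\end{equation}
Let $m_n\to\infty$. If $m_n/n^2\to\tau\in[0,\infty)$, then
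\begin{equation}\label{shift}
\frac{\log M_{n,m_n}-\mu_n}{\sigma_n}\td N\Big(\kappa\sqrt{\frac{\tau}{\psi'(\beta/2)}},\,1\Big).
\end{equation}
If $\kappa\ne0$, the left-hand side of \eqref{shift} converges in distribution to $N(0,1)$ if and only if $m_n/n^2\to0$.
\end{theorem}

The last theorem covers bounded and divergent $m$ together. Let $M^G_{n,m}$ be the spectral radius of a product of $m$ independent matrices from the spherical ensemble.

\begin{theorem}\label{thm3}
Assume (A) with $\beta=2$. Then \eqref{fixedm} holds for every fixed $m$, and
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_{m\ge1}\ \sup_{x\in\mathbb{R}}\big|\Pb(\log M_{n,m}-m\lambda_n\le x)-\Pb(\log M^G_{n,m}-m\lambda^G_n\le x)\big|=0.
\end{equation}
\end{theorem}

\noindent{\bf Remark 1.} The integrability in (A) holds for every bounded density, by Plancherel's theorem. It also holds for some singular laws, such as the uniform law on the unit circle, for which $\kappa=-1$. Some smoothness is necessary. If $\xi$ has an atom, then $A_1$ is singular with positive probability, and for rapidly growing $m_n$ the product is undefined with probability tending to one.

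\medskip
\noindent{\bf Remark 2.} Neither the third moments of $\xi$ nor the law of $\zeta$ enter the correction in \eqref{lyap}. The constant agrees with the $1/n$ correction found by Edelman, Guionnet and P\'ech\'e (2016) for the smallest singular value of one complex matrix whose entries have a Gaussian component. We do not use their result, and we need no Gaussian component.

\medskip
\noindent{\bf Remark 3.} We have not tried to minimize the number of moments in Theorem~\ref{thm2}. When $\kappa=0$, the theorem shows that $\mu_n$ is a valid centering for $m_n=O(n^2)$, but it does not locate the threshold.

\section{Proofs}\label{proof}

We begin with notation and ten lemmas, and then prove the three theorems. Lemmas~\ref{small}--\ref{compare} need only (A). They describe the action of one factor and reduce the spectral radius to the length of one vector, uniformly in $n$ and $m$. Lemmas~\ref{iso}--\ref{mean} are used only for Theorem~\ref{thm2}.

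Throughout, $n$ is sufficiently large. The constants $c,C>0$ may depend on the laws of $\xi$ and $\zeta$ and on the order of a moment, but not on dimensions or on $m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|T\|_p$ for the $\ell^p$ norm of the singular values of $T$. The coordinate vectors are $e_i$. A standard normal variable in $\F$ has second absolute moment one, and $\chi_k$ denotes the squared length of a standard normal vector in $\F^k$. Thus
\[
\E\log\chi_k=\psi(\beta k/2)+\log(2/\beta),\qquad \operatorname{Var}(\log\chi_k)=\psi'(\beta k/2).
\]
We put $R_j=n^{-1/2}A_j^{-1}$ and $Y_j=R_jB_j=n^{-1/2}X_j$, and we omit the index for a generic copy.

Under (A), $\varphi$ is uniformly continuous and in $L^p$, so it vanishes at infinity. It follows that $|\varphi(\theta)|<1$ for $\theta\neq0$. Together with a Taylor expansion at zero, this gives constants $K$ and $p_0\ge2$ such that
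\begin{equation}\label{reg}
|\varphi(\theta)|\le e^{-\min(|\theta|^2,1)/K},\qquad \int_\F|\varphi(\theta)|^p\,d\theta\le Kp^{-\beta/2}\quad(p\ge p_0).
\end{equation}
Fix $K$ and $p_0$ that work for $\xi$, $\zeta$ and the normal law. Call a variable \emph{regular} if it has the first two moments in (A) and satisfies \eqref{reg}. Call a vector regular if its coordinates are independent and regular.

If $\ba=(a_i)$ is regular and $u$ is a unit vector, then $u^*\ba$ is regular. Indeed, the first bound in \eqref{reg} follows from $\sum_i\min(|u_i\theta|^2,1)\ge\min(|\theta|^2,1)$. The second follows from H\"older's inequality with exponents $|u_i|^{-2}$.

\begin{lemma}\label{small}
Let $\ba\in\F^N$ be regular, let $P$ be an orthogonal projection of rank $k\ge1$, and put $\delta=\beta/(2p_0)$.

\noindent a. For $\varepsilon>0$, $\Pb(\|P\ba\|^2\le\varepsilon k)\le(C\varepsilon^\delta)^k$. Hence, for each $p>0$, $\E(k/\|P\ba\|^2)^p\le C$ once $k$ exceeds a constant depending on $p$.

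\noindent b. For every nonzero matrix $T$, $\E\|T\ba\|^2=\|T\|_2^2$ and $\E\|T\ba\|^{-\delta}\le C\|T\|_2^{-\delta}$.
\end{lemma}

\begin{proof}
As in Rudelson and Vershynin (2015), we use the geometric Brascamp--Lieb inequality, in the following form (Barthe, 1998). If linear maps $L_i:\mathbb{R}^d\to\mathbb{R}^{d_i}$ and numbers $c_i>0$ satisfy $L_iL_i^T=I$ and $\sum_ic_iL_i^TL_i=I$, then $\int\prod_if_i(L_i\theta)^{c_i}d\theta\le\prod_i(\int f_i)^{c_i}$ for nonnegative integrable $f_i$.

Write $P=QQ^*$ with $Q^*Q=I_k$. Put $b_i=Q^*e_i$, $c_i=\|b_i\|^2\le1$ and $L_i\theta=b_i^*\theta/\sqrt{c_i}$, omitting indices with $b_i=0$. These maps satisfy the hypotheses, and $\sum_ic_i=k$. Let $\varphi_i$ be the characteristic function of $a_i$, and let $\gamma_t(s)=(4\pi t)^{-\beta/2}e^{-|s|^2/(4t)}$, a probability density on $\F$. Then
\begin{align*}
\E e^{-t\|P\ba\|^2}&\le\int_{\F^k}\prod_i\Big(|\varphi_i(\sqrt{c_i}L_i\theta)|^{1/c_i}\gamma_t(L_i\theta)\Big)^{c_i}d\theta\\
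&\le\prod_i\Big(\int_\F|\varphi_i(\sqrt{c_i}s)|^{p_0/c_i}\gamma_t(s)\,ds\Big)^{c_i/p_0}\le(Ct^{-\delta})^k.
\end{align*}
Here we also used Jensen's inequality, the bound $\gamma_t\le t^{-\beta/2}$ and \eqref{reg}. Markov's inequality with $t=1/\varepsilon$ proves (a).

The identity in (b) is immediate. Part (a) with $k=1$ gives $\E|u^*\ba|^{-\delta}\le C\|u\|^{-\delta}$. For an independent standard normal vector $g$ we therefore have
\[
\E|g_1|^{-\delta}\,\E\|T\ba\|^{-\delta}=\E|g^*T\ba|^{-\delta}\le C\,\E\|T^*g\|^{-\delta}\le C\|T\|_2^{-\delta}\,\E|g_1|^{-\delta}.
\]
The last step is Jensen's inequality, since $\|T^*g\|^2/\|T\|_2^2$ is a convex combination of copies of $|g_1|^2$. As $\delta\le1/2$, the factor $\E|g_1|^{-\delta}$ is finite.
\end{proof}

Let $\ba_1,\dots,\ba_{N-1}$ be independent regular vectors in $\F^N$. For $1\le k\le N$, let $P_k$ be the projection onto $\{\ba_1,\dots,\ba_{N-k}\}^\perp$. It has rank $k$ almost surely, and $P_N=I$. With $\ba=\ba_{N-k+1}$, we have $P_{k-1}=P_k-P_k\ba\ba^*P_k/\|P_k\ba\|^2$. Hence, for a fixed unit vector $z$,
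\begin{equation}\label{rec}
z^*P_{k-1}z=(1-\eta_k)\,z^*P_kz,\qquad\eta_k=\frac{|q^*\ba|^2}{\|P_k\ba\|^2},\qquad q=\frac{P_kz}{\|P_kz\|}.
\end{equation}
If $P_kz=0$, we let $q$ be any unit vector in the range of $P_k$. We write $\E_k$ for expectation given $\ba_1,\dots,\ba_{N-k}$.

\begin{lemma}\label{deloc}
For fixed $k$, $\max_i(P_k)_{ii}\tp0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{small}(a) and Markov's inequality, there is $c\in(0,1)$ such that $\eta_j\ge c/j$ with conditional probability at least $1/2$. For $p=8/c$ and $j\ge8$, this gives $\E_j(1-\eta_j)^p\le(1+e^{-8/j})/2\le1-2/j$. By \eqref{rec}, $\E(P_k)_{ii}^p\le C_kN^{-2}$. A union bound completes the proof.
\end{proof}

Part (c) of the next lemma is proved by the row sampling method of Tao and Vu (2010), adapted to entries with two moments.

\begin{lemma}\label{inverse}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $R$.

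\noindent a. There is $k_0$ such that $\E\sum_{i>k}s_i^2\le C/k$ for $k\ge k_0$. Moreover, $\E\|R\|_2^{\delta/2}\le C$ and $\E\|R\|_2^{-2}\le1$, and $\log\|R\|_{4/3}$ is tight.

\noindent b. $\max_l\|Re_l\|\tp0$.

\noindent c. The finite-dimensional distributions of $(s_i)$ converge to those of a sequence $(\hat s_i)$. Its law depends only on $\beta$, and $\sum_i\hat s_i^2<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $r_i$ be the rows of $A^{-1}$. Let $A'$ consist of the last $n-k$ columns of $A$, and let $r_i'$, $k<i\le n$, be the rows of $(A'^*A')^{-1}A'^*$. Multiplication by $A$ on the right verifies that
\begin{equation}\label{rows}
r_i=r_i'-\sum_{l\le k}(r_i'Ae_l)\,r_l,\qquad i>k.
\end{equation}
So $A^{-1}$ differs by a matrix of rank at most $k$ from the matrix with rows $0,\dots,0,r'_{k+1},\dots,r_n'$. Consequently $\sum_{i>k}s_i^2\le n^{-1}\sum_{i>k}\|r_i'\|^2$. Now $\|r_i'\|^{-1}$ is the distance from $Ae_i$ to the span of the other columns of $A'$, which has codimension $k+1$. Lemma~\ref{small}(a) gives $\E\|r_i'\|^4\le C/k^2$ for $k\ge k_0$, and the first bound follows.

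Likewise, $\|r_i\|^{-1}$ is the distance from $Ae_i$ to an independent hyperplane. Thus $\E\|r_i\|^{-2}=1$ and $\E\|r_i\|^\delta\le C$. By convexity, $\E\|R\|_2^{-2}\le1$.

Take $k=k_0$ in \eqref{rows}. We get $\|r_i\|\le Z\,V_i$, where $Z=1+\sum_{l\le k_0}\|r_l\|$, $V_i=1$ for $i\le k_0$, and
\[
V_i=\|r_i'\|+\sum_{l\le k_0}|r_i'Ae_l|\quad\mbox{for }i>k_0.
\]
Since $\E Z^\delta\le C$ and $\E V_i^2\le C$, the Cauchy--Schwarz inequality gives $\E\|R\|_2^{\delta/2}\le C$. By H\"older's inequality, $\E\sum_{k<i\le2k}s_i^{4/3}\le Ck^{-1/3}$ for $k\ge k_0$. Summing over dyadic blocks shows that $\|R\|_{4/3}$ is tight. As $\|R\|_{4/3}\ge\|R\|_2$, part (a) is proved.

The variables $|u^*Ae_1|^2$, over all $n$ and all unit vectors $u$, are uniformly integrable. To see this, split $\xi$ into a bounded centered part, whose weighted sums have bounded fourth moments, and a centered part of small variance. For $l\le k_0$, the row $r_i'$ is independent of $Ae_l$, and $\E\|r_i'\|^4\le C$. So the $V_i^2$ are also uniformly integrable. Since $Z$ is tight, the quantity $\omega_n(t)=n^{-1}\sum_i\|r_i\|^2I(\|r_i\|>t)$ satisfies
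\begin{equation}\label{UI}
\lim_{t\to\infty}\limsup_{n\to\infty}\Pb(\omega_n(t)>\varepsilon)=0\quad\mbox{for all }\varepsilon>0.
\end{equation}
The bound $\max_i\|r_i\|^2/n\le t^2/n+\omega_n(t)$, applied to $A^T$, proves (b).

For (c), put $S_k=k^{-1}\sum_{i\le k}r_i^*r_i$, so that $S_n=R^*R$. The rows are exchangeable. Hence the law of $\|S_k-S_n\|_2$ is unchanged if $\{1,\dots,k\}$ is replaced by a uniformly chosen set of $k$ indices. Given $A$, the mean of the resulting norm is at most $t^2/\sqrt k+2\omega_n(t)$, as one sees by separating the rows with $\|r_i\|\le t$. By \eqref{UI},
\begin{equation}\label{sample}
\lim_{k\to\infty}\limsup_{n\to\infty}\Pb(\|S_k-S_n\|_2>\varepsilon)=0.
\end{equation}
Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $A'$, chosen as a function of $A'$. Write $Q^*A=(W,0)$, where $W$ is $k\times k$. The first $k$ rows of $A^{-1}$ form the matrix $W^{-1}Q^*$, so
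\begin{equation}\label{gram}
(r_ir_l^*)_{i,l\le k}=(W^*W)^{-1}.
\end{equation}
By Lemma~\ref{deloc} and Lindeberg's theorem, $W$ converges in distribution to a $k\times k$ standard normal matrix. The ordered eigenvalue sequence of $S_k$, completed by zeros, thus converges in distribution in $\ell^2$. Its limit law $\nu_k$ depends only on $k$ and $\beta$.

By \eqref{sample} and the Hoffman--Wielandt inequality, the Prokhorov distance between $\nu_k$ and the law of $(s_i^2)$ tends to zero as $n\to\infty$ and then $k\to\infty$. Both sequences of laws are therefore Cauchy, and they have the same limit. Finally, $\sum_i\hat s_i^2<\infty$ by (a) and Fatou's lemma.
\end{proof}

Let $R_j^{(r)}=E_jD_jF_j^*$ be the part of a singular value decomposition of $R_j$ that belongs to the $r$ largest singular values. Here $D_j$ is an $r\times r$ diagonal matrix.

\begin{lemma}\label{replace}
Fix $m$, $r$ and $r'$. Let $V_1,\dots,V_m$ be $n\times r'$ matrices with orthonormal columns that are functions of $A_1,\dots,A_m$. Then
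\[
(D_jF_j^*B_jV_j)_{j\le m}\td(\hat D_jG_j)_{j\le m}.
\]
The $\hat D_j$ are copies of $\operatorname{diag}(\hat s_1,\dots,\hat s_r)$, the $G_j$ are $r\times r'$ standard normal matrices, and all of them are independent.
\end{lemma}

\begin{proof}
Given $A_1,\dots,A_m$, the matrices on the left are independent. The $j$th one is linear in the entries of $B_j$ and has the same covariance structure as $D_jG_j$. The coefficient of each entry of $B_j$ has norm at most $\max_l\|R_je_l\|$. The claim follows from Lemma~\ref{inverse}(b), (c) and Lindeberg's theorem.
\end{proof}

Below, $\|u\wedge v\|^2=\|u\|^2\|v\|^2-|u^*v|^2$.

\begin{lemma}\label{onestep}
We have $\sup_{\|v\|=1}\E\|Yv\|^{\pm\delta/2}\le C$. For any sequence of deterministic orthonormal pairs $v,v'\in\F^n$,
\[
\|Yv\|^2\td\frac1{\chi_1},\qquad\|Yv\wedge Yv'\|^2\td\frac1{\chi_1\chi_2},
\]
where $\chi_1$ and $\chi_2$ are independent.
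\end{lemma}

\begin{proof}
The vector $Bv$ is regular, so the moment bounds follow from Lemmas~\ref{small}(b) and \ref{inverse}(a). Let $V=(v,v')$. For $r\ge k_0$ we have $\E\|(R-R^{(r)})BV\|_2^2\le C/r$. By Lemma~\ref{replace}, the Gram matrix of the columns of $YV$ converges in distribution to $(\sum_i\hat s_i^2\,\bar g_{il}g_{il'})_{l,l'\le2}$, with independent standard normal $g_{il}$. This law depends only on $\beta$, so it may be identified using normal entries.

In that case $BV=\sqrt n\,UT$, where $U$ has orthonormal columns and $T\tp I_2$. By invariance, $A^{-1}U$ is distributed as the first two columns of $A^{-1}$. By \eqref{gram} applied to $A^*$, their Gram matrix is distributed as $(G^*G)^{-1}$, with $G$ a $2\times2$ standard normal matrix. Its first diagonal entry has the law of $1/\chi_1$, and its determinant has the law of $1/(\chi_1\chi_2)$.
\end{proof}

Let $\Lambda^kT$ be the matrix of $k\times k$ minors of $T$, so that $\det(I-zT)=\sum_{k\ge0}(-z)^k\tr\Lambda^kT$. The orthogonality of minors in the next lemma was applied to spectral radii by Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada (2022) and by Vianna (2026).

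\begin{lemma}\label{minors}
For deterministic matrices $S_1,\dots,S_l$ of order $\binom nk$,
\begin{equation}\label{orth}
\E\big|\tr(S_1\Lambda^kB_1\cdots S_l\Lambda^kB_l)\big|^2=\prod_{j=1}^lk!\,\|S_j\|_2^2.
\end{equation}
For every matrix $T$,
\begin{equation}\label{ext}
k!\,\|\Lambda^kT\|_2^2\le\min\Big(\|T\|_2^{2k},\ \frac{\|T\|_{4/3}^{2k}}{\sqrt{k!}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Distinct square-free monomials in the entries of $B$ are orthonormal. Hence the entries of $\Lambda^kB$ are orthogonal, each with second absolute moment $k!$. Expanding the trace gives \eqref{orth}. The singular values of $\Lambda^kT$ are the products of $k$ singular values of $T$ with distinct indices. So $\|\Lambda^kT\|_2^p\le\|\Lambda^kT\|_p^p\le\|T\|_p^{pk}/k!$ for $p\le2$. Take $p=2$ and $p=4/3$.
\end{proof}

\begin{lemma}\label{compare}
Let $\rho$ be the spectral radius of $\Pi=Y_1\cdots Y_m$. The variables $\log\rho-\log\|\Pi e_1\|$, over all large $n$ and all $m\ge9$, form a tight family.
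\end{lemma}

\begin{proof}
Write $S\asymp S'$ when $\log(S/S')$ is tight over this range. Decompose
\[
\Pi=R_1B_1\cdots R_8B_8\,Q\,B_m,\qquad Q=Y_9\cdots Y_{m-1}R_m,
\]
and put $T=\|Q\|_2\prod_{j\le8}\|R_j\|_{4/3}$. Let $H,H'$ be nonzero matrices, jointly independent of $B$. Lemma~\ref{small}(b), applied to the $n^2$ entries of $B$, gives $\|HBH'\|_2\asymp\|H\|_2\|H'\|_2$ and $|\tr(HB)|\asymp\|H\|_2$. We use this for $B_m,B_1,\dots,B_8$ in turn. With Lemma~\ref{inverse}(a), we obtain
\begin{equation}\label{asymp}
\|\Pi e_1\|\asymp T,\qquad|\tr\Pi|\asymp T.
\end{equation}

It remains to prove $\rho\asymp T$. By Lemma~\ref{minors}, the second moment of $\tr\Lambda^k\Pi$ given $R_1,\dots,R_8,Q$ is at most $T^{2k}/(k!)^4$. Hence
\[
W=\sup_{k\ge0}\frac{(k!)^2\,|\tr\Lambda^k\Pi|}{(2T)^k}
\]
satisfies $W\ge1$ and $\E W^2\le2$. Let $f(z)=\det(I-z\Pi)$. For $|z|\le1/(8TW)$ we have $|f(z)-1|\le1/3$, and therefore $\rho\le8TW$.

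For the lower bound, note that
\[
|f(z)|\le W\sum_{k\ge0}\frac{(2T|z|)^k}{(k!)^2}\le W\exp\big(2\sqrt{2T|z|}\big).
\]
On the disc $|z|<1/\rho$, the function $f$ has an analytic logarithm $g$ with $g(0)=0$ and $g'(0)=-\tr\Pi$. The Borel--Carath\'eodory inequality $|g'(0)|\le2\rho\sup\re g$ yields
\[
\frac{|\tr\Pi|}T\le\frac{2\rho}T\log W+4\sqrt{\frac{2\rho}T}.
\]
By \eqref{asymp}, the left-hand side is bounded away from zero in probability. Since $W$ is tight, so is $\rho/T$ bounded away from zero in probability.
\end{proof}

In the next three lemmas, all regular variables are assumed to have uniformly bounded moments of each order. We write $S=O_*(t)$ if $\|S\|_{L^p}\le C_pt$ for every $p<\infty$. For a regular vector $\ba$, put $\kappa_i=\E|a_i|^4-1-2/\beta$. We use two standard facts about deterministic self-adjoint matrices $T,T'$ over $\F$:
\begin{gather}
\ba^*T\ba-\tr T=O_*(\|T\|_2),\label{quad}\\
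\operatorname{Cov}(\ba^*T\ba,\ba^*T'\ba)=\frac2\beta\tr(TT')+\sum_i\kappa_iT_{ii}T'_{ii}.\label{cov}
\end{gather}
The first follows from Lemma B.26 of Bai and Silverstein (2010), and the second from direct expansion.

\begin{lemma}\label{iso}
Uniformly in $1\le k\le N$ and in deterministic unit vectors $z,z'$,
\[
z^*P_kz'=\frac kNz^*z'+O_*\Big(\frac{\sqrt k}N\Big).
\]
\end{lemma}

\begin{proof}
By polarization we may take $z=z'$. In \eqref{rec}, put
\begin{equation}\label{UV}
U=|q^*\ba|^2,\qquad V=\frac{\|P_k\ba\|^2}k-1,\qquad\mbox{so that}\quad\eta_k=\frac U{k(1+V)}.
\end{equation}
Under $\E_k$, \eqref{quad} gives $U=O_*(1)$ and $V=O_*(k^{-1/2})$. Then $\eta_k=O_*(1/k)$, by Lemma~\ref{small}(a) for large $k$ and by $\eta_k\le1$ for small $k$. Also $\E_k\eta_k=1/k-\E_k(\eta_kV)=1/k+O(k^{-3/2})$.

Let $\pi_k=(N/k)z^*P_kz$. We have $\pi_N=1$ and $\pi_{k-1}=\pi_k(1+\varepsilon_k)$, where $\varepsilon_k=(1-k\eta_k)/(k-1)$. The estimates above give $|\E_k\varepsilon_k|\le Ck^{-3/2}$ and $\E_k|\varepsilon_k|^p\le Ck^{-p}$. For every positive integer $p$ it follows that $\E_k(1+\varepsilon_k)^p\le1+Ck^{-3/2}$, whence $\pi_k=O_*(1)$. Now split $\pi_k-1=\sum_{j>k}\pi_j\varepsilon_j$ into its conditional means and a martingale. The inequalities of Minkowski and Burkholder give
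\[
\|\pi_k-1\|_{L^p}\le C\sum_{j>k}j^{-3/2}+C\Big(\sum_{j>k}j^{-2}\Big)^{1/2}\le Ck^{-1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{edge}
For a deterministic unit vector $u$, put $S=u^*\ba$ and
\[
\mathcal{E}(u)=|\E S^3|^2+\big|\E(S|S|^2)\big|^2+\sum_i|u_i|^6.
\]
Then
\[
\E\log|S|^2-\E\log\chi_1=-\frac{\beta}{2(\beta+2)}\sum_i\kappa_i|u_i|^4+O(\mathcal{E}(u)).
\]
\end{lemma}

\begin{proof}
Let $\ell=\sum_i|u_i|^6$. The left-hand side is bounded by Lemma~\ref{small}(b), so we may assume that $\ell$ is small. We combine $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ with $\E e^{-t|S|^2}=\int\varphi_S\gamma_t$ and $\int_0^\infty\gamma_t(\theta)\,dt/t=\pi^{-\beta/2}\Gamma(\beta/2)|\theta|^{-\beta}$. In polar coordinates this gives
\begin{equation}\label{fourier}
\E\log|S|^2-\E\log\chi_1=2\,\E_\omega\int_0^\infty\big(e^{-r^2/2}-\re\E e^{\mathrm{i}rS_\omega}\big)\frac{dr}r.
\end{equation}
Here $S_\omega=\sqrt\beta\re(\bar\omega S)$, and $\omega$ is uniform on $\{\omega\in\F:|\omega|=1\}$. Fubini's theorem applies because the difference in the integrand is $O(r^2)$ at zero and $\varphi_S\in L^{p_0}$.

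Since $\max_i|u_i|\le\ell^{1/6}$, the first bound in \eqref{reg} gives $|\varphi_S(\theta)|\le\exp(-\ell^{-1/6}/K)$ for $|\theta|\ge\ell^{-1/12}$. H\"older's inequality gives $\int_{|\theta|>1}|\varphi_S|^{1/2}|\theta|^{-\beta}d\theta\le C$. Hence the range $r>\ell^{-1/12}$ contributes $O(\ell)$ to \eqref{fourier}.

Let $b_j$ be the $j$th cumulant of $S_\omega$. For $3\le j\le5$ we have $|b_j|\le C\sum_i|u_i|^j\le C\ell^{(j-2)/4}$. When $r\le\ell^{-1/12}$, all the numbers $r|u_i|$ are small, so
\[
\E e^{\mathrm{i}rS_\omega}=e^{-r^2/2+y},\qquad y=\sum_{j=3}^5\frac{b_j(\mathrm{i}r)^j}{j!}+O(\ell r^6)=O(1).
\]
Expand $e^y$ to third order. The terms in $b_3$, $b_5$, $b_3b_4$ and $b_3^3$ are purely imaginary, and thus
\[
\re\E e^{\mathrm{i}rS_\omega}=e^{-r^2/2}\Big(1+\frac{b_4r^4}{24}-\frac{b_3^2r^6}{72}+O\big(\ell(r^6+r^{24})\big)\Big).
\]
So \eqref{fourier} equals $-\E_\omega b_4/6+O(\E_\omega b_3^2+\ell)$. Finally, $b_3^2\le C\mathcal{E}(u)$ and $\E_\omega b_4=\frac{3\beta}{\beta+2}\sum_i\kappa_i|u_i|^4$.
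\end{proof}

\begin{lemma}\label{mean}
Under the assumptions of Theorem~\ref{thm2}, let $\kappa_\zeta=\E|\zeta|^4-1-2/\beta$. Uniformly in unit vectors $v\in\F^n$,
\[
\E\log\|Xv\|=\lambda_n^G+\frac\kappa{2n}-\frac{\kappa_\zeta}{4n}\sum_l|v_l|^4+o\Big(\frac1n\Big).
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of unit vectors $v$. Put $N=n+1$, and let $\ba_1^*,\dots,\ba_n^*$ be the rows of the $n\times N$ matrix $(Bv,A)$. These vectors are i.i.d.\ and regular, and their coordinates have bounded moments by Rosenthal's inequality. Their fourth cumulants are $\kappa_1=\kappa_\zeta\sum_l|v_l|^4$ and $\kappa_i=\kappa$ for $i\ge2$.

\medskip\noindent\emph{Step 1: reduction.} The kernel of $(Bv,A)$ is spanned by $(1,-Xv)$. Hence $p_1:=(P_1)_{11}=1/(1+\|Xv\|^2)$. By \eqref{rec} with $z=e_1$,
\begin{equation}\label{tele}
\E\log\|Xv\|^2=\E\log(1-p_1)-\sum_{k=2}^N\E\log(1-\eta_k).
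\end{equation}
Lemmas~\ref{onestep} and \ref{iso} give $np_1\td\chi_1$, $np_1=O_*(1)$ and $\log(1-p_1)=O_*(1)$. Since $|\log(1-p_1)+p_1|\le Cp_1^2(1+|\log(1-p_1)|)$, the first term on the right of \eqref{tele} is $-1/n+o(1/n)$.

For normal entries, $\|Xv\|^2$ is distributed as a ratio $\chi_n/\chi_1$, by invariance and \eqref{gram}. So \eqref{tele} then equals $2\lambda_n^G$, and $\E\log(1-\eta_k)=\E\log\chi_{k-1}-\E\log\chi_k$. Define
\[
\Delta_k=\E\log(1-\eta_k)-\E\log\chi_{k-1}+\E\log\chi_k.
\]
The lemma is now equivalent to
\begin{equation}\label{goal}
\sum_{k=2}^N\Delta_k=\frac{\kappa_1/2-\kappa}N+o\Big(\frac1N\Big).
\end{equation}

\medskip\noindent\emph{Step 2: three sums.} Write $P=P_k$ and $q=Pe_1/\|Pe_1\|$, so that $|q_1|^2=P_{11}$. For a deterministic unit vector $z\perp e_1$,
\begin{equation}\label{qz}
z^*q=O_*(N^{-1/2}).
\end{equation}
On the event $P_{11}\ge k/(2N)$ this follows from Lemma~\ref{iso}. The complement has probability at most $C_pk^{-p}$ for every $p$, and there we use $|z^*q|^2\le z^*Pz=O_*(k/N)$. From \eqref{qz}, $\|q\|=1$ and $P_{ii}=k/N+O_*(\sqrt k/N)$ we obtain
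\begin{equation}\label{sums}
\begin{aligned}
\Sigma_1&:=\sum_i\kappa_iP_{ii}^2=\frac{\kappa k^2}N+O_*\Big(\frac{k^{3/2}}N\Big),\\
\Sigma_2&:=\sum_i\kappa_i|q_i|^2P_{ii}=\frac{\kappa k}N+\frac{(\kappa_1-\kappa)k^2}{N^2}+O_*\Big(\frac{\sqrt k}N\Big),\\
\Sigma_3&:=\sum_i\kappa_i|q_i|^4=\frac{\kappa_1k^2}{N^2}+O_*\Big(\frac{\sqrt k}N\Big).
\end{aligned}
\end{equation}
For bounded deterministic numbers $b_i$, \eqref{qz} and the Cauchy--Schwarz inequality also give
\begin{equation}\label{bridge}
\sum_ib_iP_{ii}q_i=\frac kN\sum_ib_iq_i+\sum_ib_i\Big(P_{ii}-\frac kN\Big)q_i=O_*(1).
\end{equation}
We shall use the projection $P'=P-qq^*$, which has rank $k-1$ and satisfies $1-\eta_k=\|P'\ba\|^2/\|P\ba\|^2$.

\medskip\noindent\emph{Step 3: the range $k>N^{3/4}$.} Recall \eqref{UV}. By Lemma~\ref{small}(a), any fixed moments of $(1+V)^{-1}$ and $(1-\eta_k)^{-1}$ are bounded for large $N$. Since $|\log(1-\eta)+\eta+\eta^2/2|\le\eta^3/(1-\eta)$,
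\begin{equation}\label{taylor}
\E_k\log(1-\eta_k)=-\frac{\E_k[U(1-V+V^2)]}k-\frac{\E_kU^2}{2k^2}+O(k^{-5/2}).
\end{equation}
We have $\E_kU=1$, and \eqref{cov} gives
\[
\E_kU^2=1+\frac2\beta+\Sigma_3,\qquad k\,\E_k(UV)=\frac2\beta+\Sigma_2,\qquad k^2\,\E_k(UV^2)=\frac{2k}\beta+\Sigma_1+J.
\]
Here $J=\E_k[(U-1)(kV)^2]$ is the joint cumulant of the three quadratic forms with matrices $qq^*$, $P$ and $P$.

We claim that $\E|J|\le C\sqrt k$. By the Leonov--Shiryaev formula for cumulants of products, $J$ is a sum of boundedly many terms, each described by a connected multigraph with three edges and all degrees at least two. The edges carry entries of $qq^*$, $P$ and $P$. Each vertex carries a summation index $i$ and a bounded deterministic weight, which is a joint cumulant of copies of $a_i$ and $\bar a_i$. There are four cases.
\begin{itemize}
\item With one vertex, the term is at most $C\sum_i|q_i|^2=C$.
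\item With three vertices, the graph is a triangle. The term is the trace of a product of matrices of bounded norm, one of which has rank one. So it is $O(1)$.
\item Suppose two vertices are joined by at least two edges. If one of these carries $qq^*$, the term is at most $C\sum_{i,l}|q_iq_lP_{il}|\le C\sqrt k$. Otherwise it is at most $C\sum_{i,l}|q_i|^2|P_{il}|^2\le C$.
\item Suppose two vertices are joined by one edge, so that each has a loop. If this edge carries $P$, the term is at most $C(\sum_i|q_i|^4)^{1/2}(\sum_iP_{ii}^2)^{1/2}\le C\sqrt k$. If it carries $qq^*$, the term is $O_*(1)$ by \eqref{bridge}.
\end{itemize}
This proves the claim. Subtract from \eqref{taylor} the same expansion for a normal vector $\ba$, and use \eqref{sums}:
\[
\Delta_k=\E\Big(\frac{\Sigma_2}{k^2}-\frac{\Sigma_1}{k^3}-\frac{\Sigma_3}{2k^2}\Big)+O(k^{-5/2})=\frac{\kappa_1/2-\kappa}{N^2}+O(k^{-5/2}).
\]
The sum over $k>N^{3/4}$ is therefore $(\kappa_1/2-\kappa)/N+O(N^{-9/8})$.

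\medskip\noindent\emph{Step 4: a bound for all $k$.} Put $\cD(P)=\E_k\log\|P\ba\|^2-\E\log\chi_k$, and define $\cD(P')$ likewise with $\chi_{k-1}$. Then $\Delta_k=\E\cD(P')-\E\cD(P)$. Given $P$, let $u$ be uniform on the unit sphere of its range, independently of $\ba$. By invariance, $\E_u\log|u^*\ba|^2=\log\|P\ba\|^2+\E\log\chi_1-\E\log\chi_k$. Also $\E_u|u_i|^4=(\beta+2)P_{ii}^2/(k(\beta k+2))$. Lemma~\ref{edge} now gives
\begin{equation}\label{DP}
\begin{aligned}
\cD(P)&=-\frac\beta{2(\beta+2)}\E_u\sum_i\kappa_i|u_i|^4+O(\E_u\mathcal{E}(u))\\
&=-\frac{\Sigma_1}{2k(k+2/\beta)}+O(\E_u\mathcal{E}(u)).
\end{aligned}
\end{equation}
Write $u=Pg/\|Pg\|$ with $g$ standard normal. The length $\|Pg\|$ is independent of $u$, and its sixth moment is at least $k^3$. The function $\mathcal{E}$ is a homogeneous polynomial of degree six. Wick's formula thus yields
\[
\E_u\mathcal{E}(u)\le\frac C{k^3}\Big(\sum_{i,l}|P_{il}|^3+\|Pw\|^2\Big),\qquad w_i=P_{ii}\,\E(a_i|a_i|^2).
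\]
By Lemma~\ref{iso}, $\sum_{i,l}|P_{il}|^3=O_*(k^{3/2}/N+k^3/N^2)$. Splitting $P_{ii}$ as in \eqref{bridge}, we also find $\|Pw\|=O_*(k^{3/2}/N+\sqrt{k/N})$. Hence $\E\,\mathcal{E}(u)\le C(k^{-3/2}/N+N^{-2})$.

The same error bound holds for $P'$. Indeed, after its zero first row and column are removed, $P'$ is the projection $P_{k-1}$ in dimension $N-1$ built from the $\ba_j$ without their first coordinates. Moreover, $\sum_i\kappa_i(P'_{ii})^2=\Sigma_1-2\Sigma_2+\Sigma_3$. By \eqref{sums},
\begin{align*}
&\frac{\Sigma_1-2\Sigma_2+\Sigma_3}{(k-1)(k-1+2/\beta)}-\frac{\Sigma_1}{k(k+2/\beta)}\\
&\quad=\Big(\frac2{k^3}+O(k^{-4})\Big)\Sigma_1-\Big(\frac1{k^2}+O(k^{-3})\Big)(2\Sigma_2-\Sigma_3)=O_*\Big(\frac{k^{-3/2}}N+\frac1{N^2}\Big),
\end{align*}
since the two terms $2\kappa/(kN)$ cancel. We conclude that
\begin{equation}\label{dom}
N|\Delta_k|\le C\big(k^{-3/2}+N^{-1}\big),\qquad2\le k\le N.
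\end{equation}

\medskip\noindent\emph{Step 5: fixed $k$.} We first show that $\sqrt N(u_2,u_3)$ converges in distribution to a pair of independent standard normal variables. For $k=1$ and i.i.d.\ entries, results of this kind are due to Nguyen and Vu (2018).

Fix $L>k$ and write $P_L=QQ^*$ with $Q^*Q=I_L$, where $Q$ is a function of $P_L$. Given $Q$, the vectors $Q^*\ba_j$, $N-L<j\le N-k$, are independent. They are asymptotically standard normal by Lemma~\ref{deloc} and Lyapunov's theorem. The vector $Q^*u$ is uniform on the unit sphere of their orthogonal complement. Its conditional law therefore approaches that of $g/\|g\|$, with $g$ standard normal in $\F^L$.

The vectors $\sqrt NQ^*e_2$ and $\sqrt NQ^*e_3$ are tight by Lemma~\ref{iso}. So $\sqrt N(u_2,u_3)$ has the same subsequential limit laws as
\[
\frac{\sqrt L}{\|g\|}\cdot\sqrt{\frac NL}\,\big((Qg)_2,(Qg)_3\big).
\]
Given $Q$, the second factor is a normal vector with covariance matrix $I_2+O_*(L^{-1/2})$, again by Lemma~\ref{iso}. Letting $L\to\infty$ proves the assertion.

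Since $|u_i|^2\le P_{ii}=O_*(1/N)$, all joint moments converge too. The coordinates $u_2,\dots,u_N$ are exchangeable, so $N\E\sum_i\kappa_i|u_i|^4\to\kappa(1+2/\beta)$. Next expand the squares in $\mathcal{E}(u)$. A term with two distinct indices $i,l\ge2$ has mean $o(N^{-3})$, because third moments of a normal variable vanish. The other $O(N)$ terms have mean $O(N^{-3})$. Thus $N\E\,\mathcal{E}(u)\to0$, and \eqref{DP} gives $N\E\cD(P)\to-\kappa/2$.

This argument is valid for every fixed rank, including rank one, and it applies to $P'$ in dimension $N-1$. Hence $N\Delta_k\to0$ for each fixed $k$. With \eqref{dom}, this shows that $N\sum_{k\le N^{3/4}}|\Delta_k|\to0$. Step 3 now gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use the contraction method of Le Page (1982) and the martingale decomposition of Gordin (1969), with constants that do not depend on $n$. For unit vectors define
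\[
h(v)=\E\log\|Yv\|,\qquad Y\cdot v=\frac{Yv}{\|Yv\|},\qquad\cP f(v)=\E f(Y\cdot v),\qquad d(u,v)=\|u\wedge v\|.
\]
By Lemma~\ref{onestep}, all moments of $\log\|Yv\|$ are bounded, and uniformly in $v$,
\begin{equation}\label{hv}
h(v)\to h_\infty:=-\tfrac12\E\log\chi_1,\qquad\operatorname{Var}(\log\|Yv\|)\to\tfrac14\psi'(\beta/2).
\end{equation}
In particular, $\varepsilon_n:=\sup h-\inf h\to0$.

Suppose $d(u,v)>0$, and let $w,w'$ be an orthonormal basis of the span of $u$ and $v$. Then
\[
\frac{d(Y\cdot u,Y\cdot v)}{d(u,v)}=\frac{\|Yw\wedge Yw'\|}{\|Yu\|\,\|Yv\|}.
\]
Let $0<\alpha<\delta/12$. By H\"older's inequality and Lemma~\ref{onestep}, the $\alpha$th moment of this ratio is at most $\Theta(\alpha)+o(1)$, uniformly in $u$ and $v$, where
\[
\Theta(\alpha)=\big(\E(\chi_1\chi_2)^{-3\alpha/2}\big)^{1/3}\big(\E\chi_1^{3\alpha/2}\big)^{2/3}.
\]
The required uniform integrability follows from the moment bounds in that lemma and from $\|Yw\wedge Yw'\|\le\|Yw\|\|Yw'\|$. Now $\Theta(0)=1$ and $\Theta'(0)=\frac12(\psi(\beta/2)-\psi(\beta))<0$. We can thus fix $\alpha$ and $\vartheta<1$ such that, for all large $n$,
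\begin{equation}\label{contract}
\E\,d(Y\cdot u,Y\cdot v)^\alpha\le\vartheta\,d(u,v)^\alpha\quad\mbox{for all unit vectors }u,v.
\end{equation}

Multiplying $v$ by a scalar of modulus one changes neither $h$ nor $d$, so we may arrange that $\|u-v\|\le\sqrt2\,d(u,v)$. The bound $\log(1+x)\le x^\alpha/\alpha$, the Cauchy--Schwarz inequality and Lemma~\ref{onestep} then give
\[
|h(u)-h(v)|\le\frac1\alpha\E\Big(\frac{\|Y(u-v)\|}{\min(\|Yu\|,\|Yv\|)}\Big)^\alpha\le C\,d(u,v)^\alpha.
\]
Iterating \eqref{contract}, we see that the nested intervals $[\inf\cP^kh,\sup\cP^kh]$, $k\ge0$, have lengths at most $\min(\varepsilon_n,C\vartheta^k)$. Let $\bar h_n$ be their common point, and put $H=\sum_{k\ge0}(\cP^kh-\bar h_n)$. Then $h-\bar h_n=H-\cP H$, and
\begin{equation}\label{H}
\sup|H|\le\sum_{k\ge0}\min(\varepsilon_n,C\vartheta^k)\to0\quad\mbox{as }n\to\infty.
\end{equation}

Take a unit vector $v_0$ and set $v_j=Y_j\cdot v_{j-1}$. We have
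\begin{equation}\label{mart}
\begin{aligned}
\log\|Y_m\cdots Y_1v_0\|-m\bar h_n={}&\sum_{j=1}^m\big(\log\|Y_jv_{j-1}\|-h(v_{j-1})\big)\\
&+\sum_{j=1}^m\big(H(v_j)-\cP H(v_{j-1})\big)+H(v_0)-H(v_m),
\end{aligned}
\end{equation}
and both sums are martingales. For fixed $n$, it follows that $m^{-1}\log\|Y_m\cdots Y_1v_0\|\to\bar h_n$ in $L^2$. Since $\max_i\|Te_i\|\le\|T\|\le\sqrt n\max_i\|Te_i\|$ for every $n\times n$ matrix $T$,
\begin{equation}\label{lambda}
\lambda_n=\tfrac12\log n+\bar h_n.
\end{equation}
By \eqref{hv}, $\bar h_n\to h_\infty$. Since $\psi(x)-\log x\to0$, also $\lambda_n^G-\frac12\log n\to h_\infty$. Thus $\lambda_n-\lambda_n^G\to0$.

Now let $m=m_n\to\infty$ and $v_0=e_1$. By \eqref{H}, the second line of \eqref{mart} has $L^2$ norm $o(\sqrt{m_n})$. The increments of the first sum have bounded fourth moments, and their conditional variances tend uniformly to $\psi'(\beta/2)/4$. The martingale central limit theorem gives
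\[
\frac{\log\|Y_{m_n}\cdots Y_1e_1\|-m_n\bar h_n}{\sigma_n}\td N(0,1).
\]
Reversing the order of the factors does not change the law. By Lemma~\ref{compare},
\[
\log M_{n,m_n}=\frac{m_n}2\log n+\log\|Y_1\cdots Y_{m_n}e_1\|+O_p(1).
\]
Together with \eqref{lambda} and $\sigma_n\to\infty$, this proves \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
In the notation of the proof of Lemma~\ref{mean},
\[
\sum_l|(Y\cdot v)_l|^4=\frac{\sum_{i\ge2}(P_1)_{ii}^2}{(1-(P_1)_{11})^2}.
\]
This quantity is at most one. By Lemma~\ref{iso} it tends to zero in probability, uniformly in $v$. Lemma~\ref{mean} therefore gives
\[
\tfrac12\log n+\cP h(v)=\lambda_n^G+\frac\kappa{2n}+o\Big(\frac1n\Big)
\]
uniformly in $v$. Since $\inf\cP h\le\bar h_n\le\sup\cP h$, \eqref{lyap} follows from \eqref{lambda}. The left-hand sides of \eqref{shift} and \eqref{clt} differ by the constant
\[
\frac{m_n(\lambda_n-\lambda_n^G)}{\sigma_n}=\frac{\kappa+o(1)}{\sqrt{\psi'(\beta/2)}}\cdot\frac{\sqrt{m_n}}n.
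\]
The remaining assertions now follow from Theorem~\ref{thm1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
For fixed $m$ we extend the truncation argument that Vianna (2026) used for $m=1$. Let $\Pi=Y_1\cdots Y_m$ and $f_n(z)=\det(I-z\Pi)$. By Lemma~\ref{minors},
\[
\E\big(|\tr\Lambda^k\Pi|^2\mid A_1,\dots,A_m\big)\le(k!)^{-m/2}\prod_{j=1}^m\|R_j\|_{4/3}^{2k}.
\]
By Lemma~\ref{inverse}(a), the supremum of $|f_n|$ on each disc is tight. Montel's theorem shows that $(f_n)$ is tight for locally uniform convergence.

Let $f_n^{(r)}$ be obtained by replacing each $R_j$ with $R_j^{(r)}$. With $E_{m+1}=E_1$, Lemma~\ref{replace} gives
\[
f_n^{(r)}(z)=\det\Big(I_r-z\prod_{j=1}^mD_jF_j^*B_jE_{j+1}\Big)\td\det\Big(I_r-z\prod_{j=1}^m\hat D_jG_j\Big)
\]
as random polynomials. The limit does not depend on the laws of $\xi$ and $\zeta$. In the notation of Lemma~\ref{inverse},
\[
\|\Lambda^kR-\Lambda^kR^{(r)}\|_2^2\le\|R\|_2^{2k-2}\sum_{i>r}s_i^2.
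\]
Replace the factors one at a time, and apply \eqref{orth} and Lemma~\ref{inverse}(a). It follows that each coefficient of $f_n-f_n^{(r)}$ tends to zero in probability as $r\to\infty$, uniformly in large $n$. Hence all subsequential limits of $f_n$ have the same law, and this law is the same as for normal entries.

By Hurwitz's theorem, the map $f\mapsto1/\inf\{|z|:f(z)=0\}$ is continuous on entire functions with $f(0)=1$, with the value zero when $f$ has no zeros. It sends $f_n$ to $M_{n,m}/n^{m/2}$. So this variable has the same limit law as $M_{n,m}^G/n^{m/2}$, which is that of $Z_m$ by Chang, Li and Qi (2018). This proves \eqref{fixedm}. The law of $Z_m$ is continuous, since the variables in its definition have continuous laws and tend to zero almost surely as $i\to\infty$.

Suppose that \eqref{unif} fails. Then the inner supremum stays above a positive constant along some sequence $(n_l,m_l)$ with $n_l\to\infty$. Passing to a subsequence, we may assume that $m_l$ is a constant $m$ or that $m_l\to\infty$. In the first case, both centered variables converge in distribution to $\log Z_m-mh_\infty$. In the second case, after division by $\sqrt{m_l\pi^2/24}$, both converge to $N(0,1)$ by Theorem~\ref{thm1}. Each limit has a continuous distribution function, so the distribution functions converge uniformly. This is a contradiction.
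\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin 25pt\itemindent -25pt\itemsep 1pt}
\item Aoun, R. (2019). The central limit theorem for eigenvalues. arXiv:1902.09202.
\item Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 335--361.
\item Bordenave, C., Chafa\"{\i}, D. and Garc\'{\i}a-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 1163--1181.
\item Chafa\"{\i}, D., Garc\'{\i}a-Zelada, D. and Xu, Y. Y. (2025). On the spectral radius of the ratio of Girko matrices. arXiv:2510.18669.
\item Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. arXiv:1801.06877.
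\item Edelman, A., Guionnet, A. and P\'ech\'e, S. (2016). Beyond universality in random matrix theory. \emph{Ann. Appl. Probab.} 26, 1659--1697.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 739--741.
\item Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. \emph{J. Theoret. Probab.} 30, 326--364.
\item Krishnapur, M. (2009). From random matrices to random analytic functions. \emph{Ann. Probab.} 37, 314--346.
\item Le Page, \'E. (1982). Th\'eor\`emes limites pour les produits de matrices al\'eatoires. \emph{Lecture Notes in Math.} 928, 258--303. Springer.
\item Ma, X. and Qi, Y. (2024). Limiting spectral radii for products of Ginibre matrices and their inverses. \emph{J. Theoret. Probab.} 37.
\item Ma, Y. and Meng, X. (2026). From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates. arXiv:2604.13134.
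\item Nguyen, H. H. (2017). Asymptotic Lyapunov exponents for large random matrices. \emph{Ann. Appl. Probab.} 27. arXiv:1607.03172.
\item Nguyen, H. H. and Vu, V. (2018). Normal vector of a random hyperplane. \emph{Int. Math. Res. Not.} 2018, 1754--1778.
\item Rider, B. (2003). A limit theorem at the edge of a non-Hermitian random matrix ensemble. \emph{J. Phys. A} 36, 3401--3409.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Tao, T. and Vu, V. (2010). Random matrices: the distribution of the smallest singular values. \emph{Geom. Funct. Anal.} 20, 260--297.
\item Tracy, C. A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.} 159, 151--174.
\item Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.
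\end{list}
}

\end{document}
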